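# A Dichotomy for Evaluating Bayesian Networks in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $m$ tuples from $[k]^n$ defines an empirical distribution. McGregor and Vu showed that deciding whether this distribution factorizes exactly over a Bayesian network can require space polynomial in $k$. We determine, for every fixed network $G$, whether the fit can be measured in polylogarithmic space once an additive error is allowed. We consider the $\ell_1$ distance $\mathcal E_1(G)$ to the fitted network and the $\ell_1$ distance $\mathcal D_1(G)$ to the nearest distribution that factorizes over $G$. We prove:

1. If $G$ is Markov equivalent to a transitive DAG, then one pass and $\mathrm{poly}(\varepsilon^{-1},\log mk)$ space suffice to estimate both distances to within $\pm\varepsilon$. The degree of the polynomial depends on $n$.
2. For every other $G$ and a small absolute constant $\varepsilon$, estimating $\mathcal D_1(G)$ in $r$ passes requires $\tilde\Omega(k/r)$ space, and estimating $\mathcal E_1(G)$ in one pass requires $\Omega(\sqrt k)$ space.
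3. The same boundary governs running time. In the first case, finding a nearest distribution has a randomized polynomial-time additive approximation scheme. In the second, approximating $\mathcal D_1(G)$ to within $\pm\varepsilon$ is NP-hard.

## 1 Introduction

Suppose that $m$ tuples from $[k]^n$ arrive in arbitrary order, and let $f(x)$ be the number of copies of $x$. The stream defines the distribution $\mathcal P=f/m$ of $n$ variables $X_1,\dots,X_n$. Indyk and McGregor [15] asked how much memory is needed to measure the distance from $\mathcal P$ to the product of its marginals. For the $\ell_1$ distance and fixed $n$, Braverman and Ostrovsky [9] gave a $(1+\varepsilon)$-approximation in polylogarithmic space. Li, Woodruff and Yasuda [19] improved the dependence on $n$.

McGregor and Vu [20] extended the question from independence to Bayesian networks. Let $G$ be a directed acyclic graph (DAG) on the variables, and let $\mathcal M_G$ be the set of distributions that factorize over $G$. The *fitted network* $\mathcal P_G\in\mathcal M_G$ is the product of the empirical conditional distributions of each variable given its parents. There are two natural measures of fit:

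$$\mathcal E_1(G)=\|\mathcal P-\mathcal P_G\|_1,\qquad \mathcal D_1(G)=\min_{Q\in\mathcal M_G}\|\mathcal P-Q\|_1 .$$

The first is the measure studied in [20]. The second is the distance to the model, as in tolerant property testing. It is twice the smallest fraction of the probability mass that must be moved to make the network valid.

The question raised in [20] is whether dependencies more general than independence can be tested in space polylogarithmic in $k$. For exact testing their answer is negative: deciding whether $\mathcal E_1(G)=0$ can require $\Omega(nk^d)$ space, where $d$ is the maximum in-degree. This also rules out multiplicative approximation. However, their hard instances hide the violation in a vanishing fraction of the stream. They leave open which networks can be evaluated to within, say, one percent. We answer this for every network.

Other streaming work on Bayesian networks estimates the probabilities that the fitted network assigns to query points [18] or tracks its parameters across sites [23]. Testing a network from independent samples [10] and computing the distance between two given networks [8] are different problems, in which the difficulty comes from large $n$. For two independent variables, $\mathcal D_1$ is a normalized rank-one $\ell_1$ approximation problem, and the unnormalized problem has an approximation scheme [6]. To our knowledge, no classification of networks was known for either measure.

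### 1.1 Our Results

A DAG is *transitive* if $a\to b\to c$ implies $a\to c$. Two DAGs are *Markov equivalent* if they have the same skeleton and the same v-structures. Call $G$ a *lattice network* if it is Markov equivalent to a transitive DAG. These networks define the lattice conditional independence models of statistics [3, 4]. Throughout, $G$ is fixed, the stream has insertions only, and algorithms succeed with probability at least $2/3$.

1. *Lattice networks are easy.* A single pass estimates $\mathcal E_1(G)$ and $\mathcal D_1(G)$ to within $\pm\varepsilon$ in $\varepsilon^{-O(1)}\log^{n+1}(mk)$ bits, with constants that depend on $n$ (Theorem 2).
2. *All other networks are hard.* There is an absolute constant $\varepsilon_0>0$ such that estimating $\mathcal D_1(G)$ to within $\pm\varepsilon_0$ in $r$ passes requires $k/(r\,\mathrm{polylog}\,k)$ bits (Theorem 4). Estimating $\mathcal E_1(G)$ to within $\pm1/40$ in one pass requires $\Omega(\sqrt k)$ bits (Theorem 5). Both bounds hold for streams of length $O(k)$.
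3. *Time obeys the same dichotomy.* For a lattice network and fixed $\varepsilon$, a distribution in $\mathcal M_G$ at distance at most $\mathcal D_1(G)+\varepsilon$ can be found in randomized polynomial time (Theorem 3). For every other network, approximating $\mathcal D_1(G)$ to within $\pm\varepsilon_0$ is NP-hard (Theorem 4).

The boundary is unrelated to in-degree or treewidth. Naive Bayes networks are easy, as are all networks in which every node is a source or a sink. A Markov chain on four variables is hard. Additive error is essential on the easy side, because the network used for the $\Omega(k^d)$ bound in [20, Proposition 1] is transitive. We do not determine the exact exponent of $k$ on the hard side.

The algorithm rests on a sampling theorem: over a transitive DAG, each row of each conditional probability table can be replaced by $\mathrm{poly}(1/\varepsilon)$ random entries with little effect on the optimum. Sampling theorems of this kind are known for dense constraint satisfaction [2] and for dense problems that label subsets of vertices [17]. Here the sampling distribution of a variable depends on its ancestors, entries may be heavy, and every row carries a normalization constraint. For the lower bounds, we show that every other network contains one of four small networks that can encode a *sparse* constraint satisfaction problem.

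### 1.2 Notation

For $S\subseteq[n]$, let $f(x_S)$ count the tuples that agree with $x$ on $S$. Let $A_i$ be the set of parents of node $i$, and let $F_i=A_i\cup\{i\}$. A *table* for $i$ is a nonnegative function $w_i(x_{F_i})$, and fixing $x_{A_i}$ gives a *row*. A *system* $w$ has one table for each node, with all row sums at most 1. We write $w(x)=\prod_i w_i(x_{F_i})$. Thus $\mathcal M_G$ comes from the systems whose row sums all equal 1.

The *empirical system* $p$ has $p_i(x_{F_i})=f(x_{F_i})/f(x_{A_i})$, with undefined rows taken to be uniform. So $\mathcal P_G(x)=p(x)$. For a nonnegative vector $\mu$, define

$$\omega(\mu)=\max_w\sum_x\min(\mu(x),w(x)).$$

This function is 1-Lipschitz in $\ell_1$, and

$$\mathcal E_1(G)=2-2\sum_x\min(\mathcal P(x),p(x)),\qquad \mathcal D_1(G)=2-2\,\omega(\mathcal P).\tag{1}$$

We assume that $m$, or a polynomial upper bound on it, is known. The notation $\tilde\Omega$ hides factors polylogarithmic in $k$.

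## 2 Lattice Networks and Their Obstructions

An edge $a\to b$ is *covered* if $A_b=A_a\cup\{a\}$. Chickering [11] proved that reversing a covered edge gives a Markov equivalent DAG, and that any two equivalent DAGs are joined by a sequence of such reversals.

**Lemma 1.** *Markov equivalent DAGs have the same values of $\mathcal E_1$ and $\mathcal D_1$. If $H$ is an induced subgraph of $G$, then padding a stream for $H$ with a constant symbol gives a stream for $G$ with the same two values.*

*Proof.* Reversing a covered edge $a\to b$ only refactors the conditional law of $(X_a,X_b)$ given $X_{A_a}$. This preserves $\mathcal M_G$, and it preserves $p(x)$ on the support of $\mathcal P$. The first claim follows from (1).

On padded tuples, the new nodes contribute a factor 1 to $p(x)$ and a factor at most 1 to any $w(x)$. Conversely, every system on $H$ extends to $G$ with these factors equal to 1. The second claim follows from (1) as well. ∎

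**Definition 1.** An *obstruction* is one of the following four DAGs on $\{1,2,3,4\}$.

- *Type I:* $1\to2\to3\to4$, with or without the edge $1\to4$.
- *Type II:* $1\to3\leftarrow2$ and $3\to4$, with or without the edge $1\to4$.

Andersson et al. [3] characterized lattice networks by forbidden subgraphs of the essential graph. We need the following form of that characterization, and include a direct proof.

**Lemma 2.** *If $G$ is not a lattice network, then some DAG equivalent to $G$ has an induced subgraph equivalent to an obstruction.*

*Proof.* Among the DAGs equivalent to $G$, take one with the fewest edges that point from a node of smaller skeleton degree to a node of larger degree. It is not transitive, so it has a *bad triple* $a\to b\to c$ with $a,c$ nonadjacent. Fix a topological order, and choose the bad triple in which $a$ and $b$ are closest.

Suppose that some $e\ne b$ is adjacent to $a$ but not to $b$. Then $e,a,b,c$ induce either a path with no v-structure or a 4-cycle with exactly one. This is equivalent to a Type I obstruction. Suppose instead that $b$ has a parent $e\neq a$ that is not adjacent to $a$. Then $e,a,b,c$ induce a Type II obstruction.

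If neither happens, then $\deg a<\deg b$ and every parent of $a$ is a parent of $b$. Any parent $e\ne a$ of $b$ is adjacent to $a$. If $a\to e$, then one of $(e,b,c)$ and $(a,e,c)$ is a bad triple whose first two nodes are closer, which is impossible. So $e\to a$, and the edge $a\to b$ is covered. Reversing it contradicts the choice of DAG. ∎

## 3 Algorithms for Lattice Networks

By Lemma 1 we may assume that $G$ is transitive, so that $A_i$ contains every ancestor of $i$. In this section, hidden constants depend on $n$.

### 3.1 A Sampling Theorem

**Definition 2.** A *labeling problem* consists of a system $w$, integers $K,b\ge0$, and a payoff $W:[k]^n\times\{0,\dots,K\}^n\to[0,1]$. A *labeling* gives each table entry a label $\ell_i(x_{F_i})\in\{0,\dots,K\}$. It is *feasible* if every row satisfies $\sum_{x_i}w_i(x_{F_i})\ell_i(x_{F_i})\le b$. Its value is

$$\sum_x w(x)\,W\big(x,\ell_1(x_{F_1}),\dots,\ell_n(x_{F_n})\big).$$

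We write $\mathrm{val}(w)$ for the largest value of a feasible labeling.

Let $\pi$ be a row and $s\ge2$ an integer. Take $s$-wise independent variables $u(v)$, uniform on $(0,1]$, and set

$$\pi'(v)=\max(\pi(v),1/s)\cdot\mathbf 1[u(v)\le s\pi(v)].$$

Then $\mathbb E\pi'=\pi$. Call $v$ *heavy* if $\pi(v)\ge1/s$, and *light* otherwise. Heavy entries do not change. If the total of the light entries has increased, scale them down by a common factor to restore it. The resulting row $\tilde\pi$ is the *$s$-thinning* of $\pi$, and its sum is at most 1.

To thin a table, we thin each of its rows. Different tables always use independent randomness. An entry $x_{F_j}$ *survives* if $\prod_{l\in F_j}\tilde w_l(x_{F_l})>0$. When all tables are thinned, this has probability at most $s^n\prod_{l\in F_j}w_l(x_{F_l})$. So at most $s^n$ entries of each table survive in expectation.

**Lemma 3.** *We have $\mathbb E\|\pi'-\tilde\pi\|_1\le s^{-1/2}$. For every finite family $\mathcal F$ of functions $[k]\to[0,1]$,*

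$$\mathbb E\max_{\varphi\in\mathcal F}|\langle\tilde\pi-\pi,\varphi\rangle|=O\Big(\sqrt{\log(2|\mathcal F|)/s}\Big).$$

*Proof.* The summands of $\langle\pi'-\pi,\varphi\rangle$ have mean zero, magnitude at most $1/s$, and total variance at most $1/s$. Taking $\varphi=1$ gives the first claim.

Let $q$ be the least even integer with $q\ge\ln(2|\mathcal F|)$. If $q>s$, the second claim is trivial. Otherwise the $q$th moments are the same as under full independence, and Bernstein's inequality gives $\|\langle\pi'-\pi,\varphi\rangle\|_{L_q}=O(\sqrt{q/s})$. Taking the maximum over $\mathcal F$ costs a factor $|\mathcal F|^{1/q}\le e$. Replacing $\pi'$ by $\tilde\pi$ adds at most $s^{-1/2}$. ∎

Fix a node $i$. An *outer labeling* $g$ is a feasible labeling of the nodes other than $i$ and its descendants. Let $\Psi_i(w,g)$ be the best value of a feasible labeling that extends $g$.

**Theorem 1.** *For every $n$ there are $C_n,c_n>0$ with the following property. In any labeling problem on a transitive DAG with at most $n$ nodes, if $\tilde w$ results from $s$-thinning table $i$, then*

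$$\mathbb E\max_g|\Psi_i(\tilde w,g)-\Psi_i(w,g)|\le\delta_n(s):=C_n(K+1)^ns^{-c_n}.$$

*Consequently, $s$-thinning all tables changes $\mathrm{val}$ by at most $n\delta_n(s)$ in expected absolute value.*

*Proof.* The last sentence follows by thinning one table at a time. We prove the inequality by induction on $n$, with $\delta_0=0$.

*Step 1: splitting into knapsack problems.* Let $D$ be the set of proper descendants of $i$, and let $N=[n]\setminus(F_i\cup D)$. Fix $x_{A_i}=z$ and $x_i=v$. Transitivity gives $F_i\subseteq A_j$ for every $j\in D$. Hence the rows of $D$ that are used with $(z,v)$ are used with no other value of $x_{F_i}$. The tables of $N$ do not involve $v$.

For a label $\sigma$, let $V_v(\sigma,g)$ be the maximum, over feasible labelings of these rows of $D$, of

$$\sum_{x_{D\cup N}}\Big(\prod_{j\in D\cup N}w_j(x_{F_j})\Big)\,W,$$

where the payoff $W$ is evaluated with label $\sigma$ at $i$ and with $g$ at the outer nodes. This is the optimum of a labeling problem on the transitive DAG induced by $D\cup N$, whose payoff ignores that problem's own labels on $N$. It does not depend on table $i$.

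Let $\pi_z$ be row $z$ of table $i$, and let $\rho(z)=\prod_{j\in A_i}w_j(z_{F_j})$. Then $\sum_z\rho(z)\le1$ and $\Psi_i(w,g)=\sum_z\rho(z)\,\mathrm{Kn}_z(\pi_z,g)$, where

$$\mathrm{Kn}_z(\pi,g)=\max\Big\{\sum_v\pi(v)V_v(\sigma_v,g):\ \sum_v\pi(v)\sigma_v\le b\Big\}.$$

It therefore suffices to bound $\mathbb E\max_g|\mathrm{Kn}_z(\tilde\pi,g)-\mathrm{Kn}_z(\pi,g)|$ for a fixed $z$ and $\pi=\pi_z$.

*Step 2: removing the budget.* Fix labels for the heavy entries, leaving a budget $b'\ge0$. By duality, the linear relaxation of the problem on the light entries has value

$$\min_{\theta\ge0}\Big\{\theta b'+\sum_{v\text{ light}}\pi(v)\psi_v(\theta,g)\Big\},\qquad \psi_v(\theta,g)=\max_\sigma\big(V_v(\sigma,g)-\theta\sigma\big)\in[0,1].$$

For $\theta\ge1$ the best label is 0, so we may restrict to $\theta\in[0,1]$. A basic optimal solution of the relaxation is fractional at no more than one $v$. Giving that entry label 0 loses at most $1/s$. The same statements hold for $\tilde\pi$, which agrees with $\pi$ on the heavy entries. Hence

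$$|\mathrm{Kn}_z(\tilde\pi,g)-\mathrm{Kn}_z(\pi,g)|\le\frac1s+\max_{\theta\in[0,1]}\Big|\sum_v(\tilde\pi(v)-\pi(v))\,\psi_v(\theta,g)\Big|.\tag{2}$$

*Step 3: reducing the number of outer labelings.* Let $t=\lceil s^{1/(2n)}\rceil$. Using fresh randomness, $t$-thin all tables of the problem that defines $V_v(\sigma,g)$. Use the same thinning $T$ of the tables of $N$ for every $v$. Let $V_v^T(\sigma,g)$ be the expected optimum of the thinned problem given $T$, and define $\psi_v^T$ from it as in Step 2. By induction, for all $v$, $\theta$ and $g$,

$$|\psi_v(\theta,g)-\mathbb E_T\psi^T_v(\theta,g)|\le\sum_\sigma\mathbb E_T|V_v(\sigma,g)-V^T_v(\sigma,g)|\le(K+1)\,n\,\delta_{n-1}(t).$$

Since $\|\tilde\pi-\pi\|_1\le2$, the maximum over $g$ of the last term of (2) is at most

$$2(K+1)\,n\,\delta_{n-1}(t)+\mathbb E_T\max_{g,\theta}\Big|\sum_v(\tilde\pi(v)-\pi(v))\,\psi^T_v(\theta,g)\Big|.$$

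Given $T$, the function $v\mapsto\psi^T_v(\theta,g)$ depends on $g$ only through the labels of $A_i$ at $z$ and the labels of the surviving entries of $N$. If there are $J$ such labels, then $\mathbb E J\le nt^n=O(\sqrt s)$. Rounding $\theta$ to a multiple of $1/s$ changes the sum by at most $2K/s$, and leaves at most $(s+1)(K+1)^J$ functions.

Lemma 3 and Jensen's inequality now bound the expected error by

$$2(K+1)\,n\,\delta_{n-1}(t)+O\big((K+1)s^{-1/4}\big).$$

This has the required form, with $c_1=1/4$ and $c_n=c_{n-1}/(2n)$. ∎

### 3.2 From Labelings to Distances

Fix a small $\delta>0$. For $\lambda\ge1$, set $h_\lambda(x)=\min(\mathcal P(x)/p(x),\lambda)$ on the support of $\mathcal P$, and $h_\lambda(x)=0$ elsewhere. Then $h_\lambda(x)p(x)=\min(\mathcal P(x),\lambda p(x))$. We first show that this cap costs little.

**Lemma 4.** *For $\Lambda=\lceil n/\delta\rceil^{2n}$, we have $\omega(\mathcal P)-2\delta\le\omega(h_\Lambda p)\le\omega(\mathcal P)$.*

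*Proof.* The upper bound is immediate. Let $Q\in\mathcal M_G$ attain $\omega(\mathcal P)$, and put $\mu=\min(\mathcal P,Q)$ and $\beta=\lceil n/\delta\rceil$. The event $Q(x_{F_i})>\beta\mathcal P(x_{F_i})$ has $\mathcal P$-mass at most $1/\beta$. The event $\mathcal P(x_{A_i})>\beta Q(x_{A_i})$ has $Q$-mass at most $1/\beta$. Together these $2n$ events have $\mu$-mass at most $2\delta$.

Outside them, if $\mu(x)>0$, then $Q(x_i\mid x_{A_i})\le\beta^2p_i(x_{F_i})$ for all $i$. Hence $Q(x)\le\Lambda p(x)$, and so $\mu(x)=\min(h_\Lambda(x)p(x),Q(x))$. ∎

Next we discretize. Let $C=\lceil n\Lambda/\delta\rceil$, $b=\lceil nC^{n-1}/\delta\rceil$ and $K=bC$, and take the payoff

$$W(x,\sigma)=\Lambda^{-1}\min\Big(h_\Lambda(x),\ \prod_i(\sigma_i/b)\Big).$$

**Lemma 5.** *Every system $w$ satisfies $\Lambda\,\mathrm{val}(w)\le\omega(h_\Lambda w)\le\Lambda\,\mathrm{val}(w)+2\delta$.*

*Proof.* A feasible labeling defines a system $q_i=w_i\ell_i/b$, and $\sum_x\min(h_\Lambda(x)w(x),q(x))$ is $\Lambda$ times its value. This proves the first inequality.

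Conversely, given a system $q$, set $\ell_i=\lfloor bq_i/w_i\rfloor$ where $w_i>0$ and $q_i\le Cw_i$. Set $\ell_i=0$ elsewhere. This labeling is feasible. In each row, the entries with $q_i>Cw_i$ have $w_i$-weight at most $1/C$. So the tuples that use such an entry contribute at most $\Lambda n/C\le\delta$. On the other tuples of positive weight, rounding changes $\prod_i(q_i/w_i)$ by at most $nC^{n-1}/b\le\delta$. ∎

Let $\tilde p$ be the $s$-thinning of all tables of $p$. Let $p'$ be the same tables before rescaling, so that

$$p'(x)=\prod_i\max(p_i,1/s)\,\mathbf 1[u_i\le sp_i].$$

Here and below, $p_i$ and $u_i$ are evaluated at $x_{F_i}$.

**Proposition 1.** *For some $s=\delta^{-O(1)}$,*

$$\mathbb E\,|\omega(h_\Lambda p')-\omega(\mathcal P)|=O(\delta),\qquad \mathbb E\,\Big|\sum_xh_1(x)p'(x)-\sum_x\min(\mathcal P(x),p(x))\Big|=O(\delta).$$

*Proof.* We have $\tilde p\le p'$ and $\mathbb E\sum_xp'(x)=1$. By Lemma 3, the rows of $\mathbb E\tilde p_i$ sum to at least $1-s^{-1/2}$. The tables are independent, so $\mathbb E\sum_x(p'(x)-\tilde p(x))\le ns^{-1/2}$.

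Lemma 4, Lemma 5 for $p$ and $\tilde p$, and Theorem 1 now bound the first expectation by $O(\delta)+\Lambda n(\delta_n(s)+s^{-1/2})$. Both $\Lambda$ and $K$ are polynomial in $1/\delta$, so a polynomial $s$ suffices. For the second expectation, apply Theorem 1 with $K=0$ and payoff $h_1$. ∎

### 3.3 Additive Approximation in Polylogarithmic Space

**Theorem 2.** *For every fixed lattice network $G$, there is a single-pass algorithm that estimates $\mathcal E_1(G)$ and $\mathcal D_1(G)$ to within $\pm\varepsilon$, with probability at least $2/3$, using $\varepsilon^{-O(1)}\log^{n+1}(mk)$ bits.*

The sample $p'$ depends on frequencies that are known only when the stream ends. We therefore use precision sampling [5], which makes the sampled entries heavy hitters of a randomly reweighted stream. We find them with the Misra–Gries summary [21]. With $B$ counters and total weight $\Omega$, it underestimates the weight of each item by at most $\Omega/B$.

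Let $\mathcal S=\{A_i,F_i:i\in[n]\}\cup\{[n]\}$. By transitivity, $j\in S\in\mathcal S$ implies $F_j\subseteq S$. Take $s$ from Proposition 1, let $M$ be the least power of two with $M\ge m/\delta$, and set

$$L=100(2n+1)(\ln M+2)^n,\qquad B=\lceil2L(2s)^n/\delta^2\rceil.$$

The algorithm is as follows.

1. Choose independent $s$-wise independent hash functions $H_i:[k]^{F_i}\to[M]$.
2. When $x$ arrives, for each $S\in\mathcal S$ insert $x_S$ into a summary with $B$ counters, with weight $c_S(x_S)=\prod_{j\in S}\lceil M/H_j(x_{F_j})\rceil$. Record the total weight $\Omega_S$.
3. At the end, let $\hat f(x_S)$ be the estimated weight of $x_S$ divided by $c_S(x_S)$. Call $x$ *certified* if $\hat f(x_S)c_S(x_S)\ge\Omega_S/(\delta B)$ for all $S\in\mathcal S$. For certified $x$, compute $\hat p_i$ and $\hat h_\lambda$ by using $\hat f$ in place of $f$.
4. For $\lambda\in\{1,\Lambda\}$, set $\hat\mu_\lambda(x)=\hat h_\lambda(x)\prod_i\max(\hat p_i,1/s)$ if $x$ is certified and $H_i/M\le s\hat p_i$ for all $i$. Set $\hat\mu_\lambda(x)=0$ otherwise.
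5. Return $2-2\sum_x\hat\mu_1(x)$ for $\mathcal E_1(G)$, and $2-2\omega(\hat\mu_\Lambda)$ for $\mathcal D_1(G)$.

*Proof.* For the analysis, put $u_i=(H_i-\xi_i)/M$, where the values of $\xi_i$ are independent and uniform on $[0,1)$. These variables define $p'$ as in Section 3.2. We have $\mathbb E\,\Omega_S\le m(\ln M+2)^n$. So the event $\mathcal A$ that $\Omega_S\le Lm$ for all $S$ has probability at least $0.99$. We claim that

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\|\hat\mu_\lambda-h_\lambda p'\|_1\big]=O(\delta).\tag{3}$$

Both vectors vanish outside the support of $\mathcal P$. On the support, define

$$\phi(x)=h_\lambda(x)\prod_i\max(p_i,1/s),\qquad I_a(x)=\mathbf 1[u_i\le asp_i\text{ for all }i].$$

Then $h_\lambda p'=\phi I_1$. For $|a-1|\le2\delta$, we have $\mathbb E[\phi I_a]=(1\pm O(\delta))h_\lambda p$. Recall also that $h_\lambda p\le\mathcal P$.

If $x$ is certified, then $\hat f(x_S)\le f(x_S)\le(1+\delta)\hat f(x_S)$ for all $S$. Moreover $0\le H_i/M-u_i\le\delta/m\le\delta p_i$. So the indicator of the test in Step 4 lies between $I_{1-2\delta}$ and $I_{1+\delta}$, and

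$$|\hat\mu_\lambda-\phi I_1|\le\phi\,(I_{1+\delta}-I_{1-2\delta})+O(\delta)\,\phi I_{1+\delta}.$$

Summed over $x$, the right side has expectation $O(\delta)$.

If $x$ is not certified, its error is $\phi(x) I_1(x)$. Call $x$ *sparse* if $\mathcal P(x_S)<\delta\prod_{j\in S}p_j$ for some $S\in\mathcal S$. Each of these products is a probability distribution on $[k]^S$. So the sparse tuples have $\mathcal P$-mass at most $(2n+1)\delta$, and they contribute $O(\delta)$ in expectation.

Finally, suppose that $x$ is not sparse and $I_1(x)=1$. Then $H_j/M\le2sp_j$ for all $j$, and so

$$f(x_S)c_S(x_S)\ge\delta m(2s)^{-n}.$$

On $\mathcal A$, this is at least $2\Omega_S/(\delta B)$, which forces $x$ to be certified. This proves (3).

Correctness now follows from (1), (3), Proposition 1 and Markov's inequality, with $\delta$ a small constant multiple of $\varepsilon$.

The hash functions and summaries use $O(B\log(mk/\delta))$ bits. At most $B$ tuples are certified, so at most $nB$ table entries affect $\omega(\hat\mu_\Lambda)$. Trying all multiples of $\delta/(nB)$ for these entries computes $\omega(\hat\mu_\Lambda)$ to within $O(\delta)$ in the same space. ∎

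### 3.4 Finding a Nearest Distribution

If the whole input is stored, the proof of Theorem 1 can be run backwards to produce a solution.

**Theorem 3.** *For every fixed lattice network $G$ and fixed $\varepsilon>0$, a randomized algorithm running in time $\mathrm{poly}(m,k)$ finds, with probability at least $2/3$, some $Q\in\mathcal M_G$ with $\|\mathcal P-Q\|_1\le\mathcal D_1(G)+\varepsilon$.*

*Proof.* We show by induction on $n$ that, for fixed $K$ and $\eta>0$, one can find in polynomial time a feasible labeling whose expected value is at least $\mathrm{val}(w)-O(\eta)$. Choose $s$ with $\delta_n(s)+1/s\le\eta$, and let $w^{(i)}$ be the system after thinning tables $1,\dots,i$.

Solve $w^{(n)}$ by trying all labels on the surviving entries and giving label 0 to the rest. If more than $ns^n/\eta$ entries survive, which has probability at most $\eta$, use label 0 everywhere.

For $i=n,\dots,1$, convert the labeling for $w^{(i)}$ into one for $w^{(i-1)}$ as follows. Keep its outer part $g$. Solve each problem $V_v(\sigma,g)$ recursively. Then solve each knapsack problem to within $1/s$, by enumerating the labels of its at most $s$ heavy entries and rounding the linear relaxation. Theorem 1 holds uniformly over $g$, so each conversion loses $O(\eta)$ in expectation. This completes the induction.

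Apply this to the labeling problem of Lemma 5, with $w=p$ and $\eta=\delta/\Lambda$. Raise entries of $q_i=p_i\ell_i/b$ until all rows sum to 1. By Lemmas 4 and 5, the resulting $Q$ has expected distance at most $\mathcal D_1(G)+O(\delta)$ from $\mathcal P$. Markov's inequality finishes the proof. ∎

## 4 Lower Bounds for All Other Networks

By Lemmas 1 and 2, it suffices to consider the four obstructions. We use two properties of a distribution $Q$ that factorizes over an obstruction.

- In Type I, for each value of $x_2$, the matrix $Q(x_1,x_2,x_3)$ indexed by $(x_1,x_3)$ has rank at most one. In Type II, the matrix $Q(x_1,x_2)$ has rank one.
- The conditional law of $X_4$ given the other variables depends only on $(x_1,x_3)$.

Conversely, a distribution factorizes if it has the first property and $X_4$ is a function of $X_3$.

### 4.1 Distance to the Nearest Distribution

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed $G$ that is not a lattice network, estimating $\mathcal D_1(G)$ to within $\pm\varepsilon_0$ is NP-hard. In $r$ passes it requires $k/(r\,\mathrm{polylog}\,k)$ bits, even for streams of length $O(k)$.*

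We reduce from NAE-3SAT, in which a clause is satisfied if its three literals are not all equal. Consider a formula with $T$ clauses. A *pattern* $\sigma$ is one of the six satisfying assignments to the three literals of a clause. At each position of the clause, a pattern implies a value for the variable there. Each of the two values is implied by exactly three patterns.

Take a clause $L$, a position in it holding variable $R$, a pattern $\sigma$, and a bit $\tau$. The corresponding *gadget* has a fresh symbol $a$ and two tuples:

$$(0,a,L,\sigma),\qquad(1,a,R,\tau).$$

In Type I, we include the gadget when $\sigma$ does not imply $R=\tau$ at that position. In Type II, we include it when $\sigma$ does. Either way, each clause has 18 gadgets.

We also add *ballast*, using fresh symbols $a^*,z,z'$ and $Z=72T$. In Type I, it consists of $2Z$ copies each of $(0,a^*,z,0)$ and $(1,a^*,z,0)$, and $Z$ copies of $(0,a^*,z',0)$. In Type II, we exchange the second and third coordinates of these tuples. The stream has length $m=396T$, and $k=O(T)$ symbols suffice.

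**Proposition 2.** *Let $\Theta=96T$ in Type I and $\Theta=102T$ in Type II. If the formula is satisfiable, then $m\mathcal D_1\le\Theta$. If every assignment violates at least $\gamma T$ clauses, then $m\mathcal D_1\ge\Theta+\gamma T$.*

*Proof.* We first prove the lower bound. Fix a factorizing $Q$, and split the error $\|f-mQ\|_1$ according to the value of $x_2$. Let $\alpha_L$ be the row of the table for $X_4$ at $(x_1,x_3)=(0,L)$, and let $\beta_R$ be the row at $(1,R)$. Give each variable $R$ a value $\tau_R\in\{0,1\}$ that maximizes $\beta_R$. This assignment violates at least $\gamma T$ clauses.

*The ballast.* Consider the $2\times2$ block of marginal counts with rows $z,z'$ and columns $x_1=0,1$. For the stream, its rows are $(2Z,2Z)$ and $(Z,0)$. For $mQ$, both rows are nonnegative multiples of one vector $(\rho_0,\rho_1)$. In Type II, we take this vector proportional to $(Q(X_1=0),Q(X_1=1))$. Normalize it so that its larger entry is 1, and call its smaller entry $\kappa$. (If it vanishes, use $(1,1)$ with multiples 0.)

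For $t\ge0$, we have $|2Z-t|+|2Z-\kappa t|\ge2Z(1-\kappa)$. Also, $|Z-t\rho_0|+t\rho_1\ge\kappa Z$. So the ballast has error at least

$$Z+Z(1-\kappa).\tag{4}$$

*The gadgets.* Write the error at a gadget's symbol $a$ as $2-\Gamma$. Its *gain* is

$$\Gamma=\sum_{x:\,x_2=a}\big(2\min(f(x),mQ(x))-mQ(x)\big).$$

Abbreviate $\alpha=\alpha_L(\sigma)$ and $\beta=\beta_R(\tau)$.

In Type I, let $y$ and $y'$ be the masses that $mQ$ gives to $(x_1,x_2,x_3)=(0,a,L)$ and $(1,a,R)$. By the rank-one property, the total mass at $a$ is at least $y+y'+2\sqrt{yy'}$. If $y\ge y'$, then

$$\Gamma\le2\min(1,\alpha y)+2y'-(y+3y')\le2\min(1,\alpha y)-y\le\mathbf 1[\alpha>1/2].$$

The case $y'\ge y$ is symmetric. Let $\sigma_L$ be a pattern that maximizes $\alpha_L$. Then $\Gamma\le\mathbf 1[\sigma=\sigma_L\text{ or }\tau=\tau_R]$.

Of the six gadgets at a position, one has $\sigma=\sigma_L$ and three have $\tau=\tau_R$. Their total gain is thus at most 4. It is at most 3 if $\sigma_L$ disagrees with $\tau_R$, since the two sets then overlap. A violated clause has such a disagreement. So each clause has error at least $36-12=24$, and at least 25 if it is violated. Adding (4) gives $\Theta+\gamma T$.

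In Type II, the masses at $(x_1,x_2)=(0,a)$ and $(1,a)$ are $t\rho_0$ and $t\rho_1$ for some $t\ge0$. Hence

$$\Gamma\le2\min(1,\alpha t)+2\min(1,\beta t)-(1+\kappa)t.$$

This is nonpositive for $t\ge4$. Therefore $\Gamma\le2\Phi+4(1-\kappa)$, where

$$\Phi=\max_{t\ge0}\big(\min(1,\alpha t)+\min(1,\beta t)-t\big).$$

If $\alpha+\beta\le1$, then $\Phi=0$. Otherwise $\Phi=(\alpha+\beta-1)/\max(\alpha,\beta)$. Since $\alpha+\beta-1\le\alpha\beta$, we always have $\Phi\le\alpha$. If $\tau\ne\tau_R$, then $\beta\le1/2$, and either $\Phi=0$ or $\Phi\le(\alpha-\frac12)/\alpha\le\alpha/2$.

Each pattern has one gadget at each of the three positions of a clause. So the values of $\Phi$ in a clause sum to at most 3. In a violated clause, every pattern disagrees with the assignment somewhere, and the sum is at most $5/2$. Each clause therefore has error at least $30-72(1-\kappa)$, plus 1 if it is violated. Adding (4) cancels the terms in $1-\kappa$, because $Z=72T$. The total is at least $\Theta+\gamma T$.

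*Satisfiable formulas.* Fix a satisfying assignment. Make $X_4$ the function of $X_3$ that maps each variable to its value, each clause to its pattern, and the ballast symbols to 0. Say that a gadget tuple *matches* if it agrees with this function.

In Type I, put unit mass on the matching tuple of each gadget that has one. There are four such gadgets at each position, and each has exactly one matching tuple. The gadgets receive mass $12T$ and have error $24T$.

In Type II, put unit mass on both tuples of each gadget in which both match. There is one such gadget at each position. The gadgets receive mass $6T$ and have error $30T$.

Give the ballast block the rows $(2Z,2Z)$ and $(y,y)$. Its error is $Z$ for every $y\in[0,Z]$. Taking $y=48T$ in Type I and $y=51T$ in Type II makes the total mass exactly $m$. The normalized vector factorizes, and the error is $\Theta$. ∎

To split a hard formula between two players, we use short PCPs of proximity. Pairing PCPs with disjointness is a known idea (compare [1]). Multi-pass lower bounds with optimal approximation ratios require much more work [13], but any constant gap is enough here.

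**Fact 1** (Dinur [12, Section 9], building on Ben-Sasson and Sudan [7]). *There is a constant $\gamma_0>0$ with the following property. Every Boolean circuit of size $S$ with input $z$ can be turned into $S\,\mathrm{polylog}\,S$ constraints, each on $O(1)$ Boolean variables from $z$ and an auxiliary set. If $z$ satisfies the circuit, then some auxiliary assignment satisfies all constraints. If $z$ has relative Hamming distance at least $\eta$ from every satisfying input, then every auxiliary assignment violates at least a $\gamma_0\eta$ fraction of them.*

*Proof of Theorem 4.* Each constraint on $O(1)$ Boolean variables can be written as $O(1)$ 3CNF clauses with private auxiliary variables. In turn, replace each clause $l_1\vee l_2\vee l_3$ by $\mathrm{NAE}(l_1,l_2,y)$ and $\mathrm{NAE}(\bar y,l_3,o)$. Here $y$ is private and $o$ is one global variable. NAE clauses are invariant under complementing all variables, so we may assume $o=0$. These steps preserve satisfiability and lose only a constant factor in the fraction of violated constraints. NP-hardness now follows from the PCP theorem [12] and Proposition 2.

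For the space bound, Alice and Bob hold nonempty subsets of $[N]$. Deciding whether they intersect requires $\Omega(N)$ bits of communication, in any number of rounds [16]. Fix $N$ binary codewords of length $O(\log N)$ with pairwise relative distance at least $1/4$.

Each player builds a circuit of size $O(N\log N)$ that accepts exactly the codewords of his or her own set. Each applies Fact 1 and converts the result to NAE clauses. The only variables they share are $z$ and $o$. By repeating clauses cyclically, each obtains exactly $T/2$ of them, for a public $T=N\,\mathrm{polylog}\,N$. This loses at most a factor 2 in the fraction of violated clauses.

If the sets intersect, the combined formula is satisfiable. Otherwise every $z$ is at distance at least $1/8$ from all the codewords of one of the players. Every assignment then violates at least $\gamma T$ clauses, for an absolute constant $\gamma>0$.

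Each player generates the gadgets for his or her own clauses, and Bob adds the ballast. By Proposition 2, estimating $\mathcal D_1$ to within $\gamma/1000$ decides whether the sets intersect. An $r$-pass algorithm with $S$ bits gives a protocol with at most $2rS$ bits of communication. Since $k=N\,\mathrm{polylog}\,N$, the bound follows. ∎

### 4.2 Distance to the Fitted Network

**Theorem 5.** *For every fixed $G$ that is not a lattice network, any single-pass algorithm that estimates $\mathcal E_1(G)$ to within $\pm1/40$ requires $\Omega(\sqrt k)$ bits, even for streams of length $O(k)$.*

*Proof.* We use the Boolean hidden matching problem. Alice has $\alpha\in\{0,1\}^N$, where $4\mid N$. Bob has a perfect matching on $[N]$, with a bit $y_{uv}$ on each edge. They are promised that $y_{uv}\oplus\alpha_u\oplus\alpha_v$ is the same on all edges. Finding this value requires $\Omega(\sqrt N)$ bits of one-way communication from Alice to Bob [14, 22].

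Let $*$ denote a fresh symbol at each occurrence. For each $u\in[N]$, Alice inserts

$$(\alpha_u,u,*,0),\qquad(1-\alpha_u,*,*,0),\qquad\text{and}\qquad(j,*,u,\alpha_u),\ (j,*,u,2)\quad\text{for }j=0,1.$$

For each edge, in both orders $(u,v)$, Bob inserts $(j,u,v,j\oplus y_{uv})$ for $j=0,1$. The stream has $m=8N$ distinct tuples, and half of them have $x_1=0$. An alphabet of size $6N$ suffices.

On the support, $p(x)/\mathcal P(x)=\eta(x)\,p_4(x_{F_4})$, where

$$\eta=\frac{f(x_1,x_2)\,f(x_2,x_3)}{f(x_2)}\ \ \text{in Type I},\qquad \eta=\frac{f(x_2)\,f(x_1,x_2,x_3)}{2f(x_1,x_2)}\ \ \text{in Type II}.$$

For Alice's six tuples at $u$, in the order listed, $\eta$ is $\frac23,1,1,1,1,1$ in Type I and $\frac34,\frac12,\frac12,\frac12,\frac12,\frac12$ in Type II. Her first two tuples have $p_4=1$, and the two that end in 2 have $p_4=\frac13$. The remaining two have $p_4=\frac12,\frac12$ without the edge $1\to4$, and $\frac23,\frac13$ in some order with it. So her contribution to (1) does not depend on the inputs.

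Now take Bob's tuple $(j,u,v,j\oplus y_{uv})$. Write $\eta=\eta_+$ if $j=\alpha_u$, and $\eta=\eta_-$ otherwise. Write $p_4=\kappa_+$ if $j\oplus y_{uv}=\alpha_v$, and $p_4=\kappa_-$ otherwise. Counting gives

$$(\eta_+,\eta_-)=\begin{cases}(\frac43,\frac23)&\text{in Type I},\\[2pt](\frac34,\frac32)&\text{in Type II},\end{cases}\qquad(\kappa_+,\kappa_-)=\begin{cases}(\frac12,\frac16)&\text{without }1\to4,\\[2pt](\frac23,\frac13)&\text{with }1\to4.\end{cases}$$

All the products $\eta_\pm\kappa_\pm$ are at most 1, so the minimum in (1) equals $p(x)$ on Bob's tuples. The two ratios for $(u,v)$ sum to $\eta_+\kappa_++\eta_-\kappa_-$ if the hidden value is 0, and to $\eta_+\kappa_-+\eta_-\kappa_+$ if it is 1. These sums differ by

$$|\eta_+-\eta_-|\,|\kappa_+-\kappa_-|\ge 2/9.$$

Hence $\mathcal E_1$ takes one of two known values, which differ by at least $2N(2/9)/m=1/18$. An estimate to within $\pm1/40$ reveals the hidden value. ∎

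Unlike Theorem 4, this bound is necessarily limited to one pass. By (1),

$$\mathcal E_1(G)=2-2\,\mathbb E_{x\sim\mathcal P}\min\big(1,\,p(x)/\mathcal P(x)\big).$$

For any network, a first pass can sample $O(\varepsilon^{-2})$ tuples, and a second pass can compute these ratios exactly.
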